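# Functional ODE estimators for linear descriptor systems whose sensors take turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant descriptor system is measured by several sensor stations, only one of which can be read at a time. We ask whether the stations can be scheduled so that a given functional of the semistate is estimated by a linear time-varying system of ordinary differential equations (ODEs). For column regular pencils we give a necessary and sufficient condition. It is stated in terms of a graph on the stations, computed from Wong sequences whose output matrix changes midway. For arbitrary pencils and full-state estimation, we show that a periodic schedule works whenever any schedule does. For arbitrary pencils and a scalar functional, the existence of a schedule is undecidable, and even $\Sigma^1_1$-hard, already for two stations and rational matrices of fixed size. Some of these systems admit a schedule, but no periodic or computable one.

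## 1. Introduction

Let a linear time-invariant descriptor system be measured by $q$ sensor stations:
$$E\dot x=Ax+Bu,\qquad y_j=C_jx+D_ju\quad(j=1,\dots,q),\qquad z=Kx. \tag{1.1}$$
Here $E,A\in\mathbb R^{m\times n}$, and the vectors $y_j$ are padded with zeros to a common length. The pencil $\lambda E-A$ is *column regular* if it has rank $n$ for some $\lambda$, as every regular pencil does. A *trajectory* is a locally integrable pair $s=(x,u)$ on $\mathbb R$ such that $Ex$ is locally absolutely continuous and (1.1) holds almost everywhere. No growth bound is imposed on trajectories.

Suppose that the stations share one line. A *schedule* is a right-continuous function $\sigma:[0,\infty)\to\{1,\dots,q\}$ with finitely many switches in each bounded interval. Put $v_j=(u,y_j)$. The available signal is $v(t)=v_{\sigma(t)}(t)$, and it is to be processed by
$$\dot w=N(t)w+H(t)v,\qquad \hat z=R(t)w+M(t)v, \tag{1.2}$$
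where the coefficients are measurable and locally bounded. We call (1.2) a *functional ODE estimator* if $\hat z(t)-z(t)\to0$ for every trajectory and every $w(0)$. A schedule is *admissible* if such an estimator exists. Our question is which systems (1.1) have an admissible schedule.

When all outputs are read simultaneously, the existence of estimators is well understood. Full-state ODE observers are treated by Berger and Reis [2]. For general $K$ and rectangular pencils, Jaiswal, Berger and Tomar [7] proved that a time-invariant functional ODE estimator exists exactly when the system is partially detectable and partially causal. Darouach [5] studies the related problem for systems with unknown inputs.

Scheduling has been studied mainly for state space systems, where periodic schedules are very effective. They can preserve the observability of invertible discrete-time systems [17], and they come arbitrarily close to the optimum in Kalman filtering problems [9, 18]. Observers for two alternating channels are designed in [14]. Observability under automaton-constrained data losses is decidable [8]. The closest work on descriptor systems is that of Tanwani and Trenn [15], who construct full-state observers with resets for switched regular pencils and a given switching signal. We know of no earlier treatment of the existence of a schedule for (1.1).

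The answer has three parts.

1. For a column regular pencil, an admissible schedule exists if and only if some connected component of an explicit *hand-over graph* is partially detectable. For periodic schedules, the order of the stations matters and the dwell times do not (Theorem 4.2).
2. For $K=I_n$ and any pencil, periodic schedules suffice (Theorem 4.3).
3. If neither restriction is made, periodic and even computable schedules do not suffice, and no algorithm decides existence (Theorem 5.3).

Thus the failure of periodic scheduling requires both generalizations considered in [7]: a rectangular pencil and a functional in place of the state.

Section 2 contains preliminary material. Section 3 extends partial causality to a switch between two stations. Section 4 constructs the estimators, and Section 5 treats functionals of general rectangular systems. Section 6 works out an example, and Section 7 concludes.

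We write $A\mathcal Z$ and $A^{-1}\mathcal Z$ for images and pre-images, $\operatorname{row}A$ for the row space, and $A^+$ for the Moore–Penrose inverse. Convergence to zero refers to the essential supremum over $[t,\infty)$. The letter $\gamma$ denotes positive constants that may change from line to line.

## 2. Preliminaries

The three lemmas of this section are essentially known; see [11] for the first and [16] for the geometry behind the second. The third is the classical least-squares gain. We prove them in the form needed below.

Let $\mathcal V$ be the limit of the Wong sequence $\mathcal V^0=\mathbb R^n$, $\mathcal V^{k+1}=A^{-1}(E\mathcal V^k+\operatorname{im}B)$. Set
$$\mathcal X=E\mathcal V,\qquad \mathcal S=\{(x,u):Ax+Bu\in\mathcal X\}.$$
On $\mathcal S$ we use the linear maps $\pi s=Ex$, $fs=Ax+Bu$, $\kappa s=Kx$ and $v_js=(u,C_jx+D_ju)$. Since $\mathcal V=A^{-1}(\mathcal X+\operatorname{im}B)$, the map $\pi$ takes $\mathcal S$ onto $\mathcal X$. Fix a right inverse $L$ of $\pi$ and put $F=fL$.

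**Lemma 2.1.** The trajectories are exactly the functions $s=L\xi+d$, where $d$ is locally integrable with values in $\ker\pi\subseteq\mathcal S$ and $\dot\xi=F\xi+fd$.

*Proof.* Let $\xi=Ex$. If $x\in\mathcal V^k$ almost everywhere, then $\xi$ and $\dot\xi$ lie in $E\mathcal V^k$, so $x\in\mathcal V^{k+1}$ almost everywhere. Hence $s\in\mathcal S$ almost everywhere, and we take $d=s-L\xi$. The converse follows by substitution. ∎

In particular, solutions on an interval extend to $\mathbb R$, and they can be concatenated where the values of $\xi$ agree. A trajectory that starts from zero can be steered back to zero in any positive time, and the same holds with time reversed.

For station $j$ and a subspace $\mathcal Z\subseteq\mathcal X$, define
$$\mathcal N_j=A^{-1}\mathcal X\cap\ker C_j,\qquad \Phi_j(\mathcal Z)=A(E^{-1}\mathcal Z\cap\mathcal N_j),\qquad \mathcal P_j=\Phi_j^n(\{0\}).$$
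The kernel of $v_j$ in $\mathcal S$ is $\mathcal N_j\times\{0\}$. The spaces $\Phi_j^k(\{0\})$ increase with $k$, so $\Phi_j(\mathcal P_j)=\mathcal P_j$.

**Lemma 2.2.** Let $\Pi_j$ be a surjective linear map on $\mathcal X$ with kernel $\mathcal P_j$. There are matrices $N_j,H_j,O_j,G_j$ such that $\ker O_j=\Pi_jE\mathcal N_j$ and, on $\mathcal S$,
$$\Pi_jf=N_j\Pi_j\pi+H_jv_j,\qquad O_j\Pi_j\pi=G_jv_j. \tag{2.1}$$
With $\mathcal U_j^k=\bigcap_{0\le a<k}\ker O_jN_j^a$, the following hold.

(a) If $\mathcal P_j\subseteq\mathcal Z\subseteq\mathcal X$, then $\Pi_j\Phi_j^k(\mathcal Z)=N_j^k(\Pi_j\mathcal Z\cap\mathcal U_j^k)$.

(b) Every element of $\mathcal U_j^n$ equals $\Pi_jEx(0)$ for a trajectory with $v_j\equiv0$ on $\mathbb R$.

*Proof.* We omit the index $j$. If $\pi s\in\mathcal P$ and $vs=0$, then $fs\in\Phi(\mathcal P)=\mathcal P$. This gives $N$ and $H$. For any $O$ with the stated kernel, $O\Pi\pi$ vanishes on $\ker v$, which gives $G$. If $\mathcal Z\supseteq\mathcal P$, then $\Phi(\mathcal Z)\supseteq\mathcal P$ and $\Pi\Phi(\mathcal Z)=N(\Pi\mathcal Z\cap\ker O)$. Induction yields (a).

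For (b), consider the decreasing sequence $\mathcal Q^0=\mathcal X$, $\mathcal Q^{k+1}=E(\mathcal N\cap A^{-1}\mathcal Q^k)$. We show by induction that $\mathcal U^k\subseteq\Pi\mathcal Q^k$. An element of $\mathcal U^{k+1}$ has the form $\Pi Ex$ with $x\in\mathcal N$ and $\Pi Ax\in\mathcal U^k$. Thus $Ax\in\mathcal Q^k+Ax'$ for some $x'\in E^{-1}\mathcal P\cap\mathcal N$, and $\Pi Ex=\Pi E(x-x')\in\Pi\mathcal Q^{k+1}$.

Since $\mathcal Q^{n+1}=\mathcal Q^n$, there is a linear map $X:\mathcal Q^n\to\mathcal N\cap A^{-1}\mathcal Q^n$ with $EX=I$. The required trajectories are $x(t)=X\mathrm e^{AXt}\xi_0$, $u=0$, with $\xi_0\in\mathcal Q^n$. ∎

**Lemma 2.3.** Let $N(t),O(t)$ be piecewise continuous and $\omega$-periodic. Suppose that every solution of $\dot\xi=N\xi$ with $O\xi=0$ almost everywhere on $[0,\omega]$ satisfies $|\xi(\omega)|\le|\xi(0)|/2$. Then $N-\Gamma O$ is exponentially stable for some bounded $\omega$-periodic $\Gamma$.

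*Proof.* Let $\Psi$ be the fundamental matrix with $\Psi(0)=I$, and let $W(t)=\int_0^t\Psi^\top O^\top O\Psi$. On $[0,\omega)$ take $\Gamma=\Psi(\varepsilon I+W)^{-1}\Psi^\top O^\top$. The resulting monodromy matrix is $\Psi(\omega)(I+W(\omega)/\varepsilon)^{-1}$. As $\varepsilon\downarrow0$, its second factor tends to the orthogonal projector onto $\ker W(\omega)$. Its norm is therefore less than one for small $\varepsilon$. ∎

We call a nonempty set $J$ of stations *partially detectable* if $z\to0$ along every trajectory with $v_j\equiv0$ for all $j\in J$. We call station $j$ *partially causal* if
$$E^{-1}\mathcal P_j\cap\mathcal N_j\subseteq\ker K. \tag{2.2}$$
This is the geometric causality condition of [7]. Indeed, let $\mathcal W^0=\{0\}$ and $\mathcal W^{k+1}=E^{-1}(A\mathcal W^k)\cap\ker C_j$. Induction shows that the left side of (2.2) is the limit of $\mathcal W^k\cap A^{-1}\mathcal X$. Moreover, $A^{-1}\mathcal X$ equals the space $A^{-1}(E\mathcal V^{n-1})$ used there, because either $\mathcal V^{n-1}=\mathcal V$ or both spaces lie in $\mathcal V^n=\{0\}$.

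## 3. Partial causality at a switch

Condition (2.2) concerns a single station. To describe a switch from $i$ to $j$, we continue the Wong sequence of station $i$ with the output matrix of station $j$.

**Definition 3.1.** Put
$$\mathcal P_{ij}=\sum_{k=0}^n\Phi_j^k(\mathcal P_i+\mathcal P_j),$$
and write $i\to j$ if $E^{-1}\mathcal P_{ij}\cap\mathcal N_j\subseteq\ker K$. The *hand-over graph* $\mathcal G$ has the partially causal stations as vertices. Two of them are joined by an undirected edge if both $i\to j$ and $j\to i$.

Since $\mathcal P_{jj}=\mathcal P_j$, the relation $j\to j$ is (2.2). The graph is obtained from polynomially many rank computations.

A switch in one direction requires both arrows. The reason is that a linear ODE cannot erase its state, so whatever it stores must later be subtracted by means of further measurements. The next lemma expresses this symmetry between past and future.

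**Lemma 3.2.** Let $\sigma$ be admissible. There is $\tau\ge0$ such that for every $\tau'>\tau$ there is $\gamma$ with
$$|z(t)|\le\gamma\Big(|v(t)|+\min\Big\{\int_\tau^t|v|,\ \int_t^{\tau'}|v|\Big\}\Big)\quad\text{a.e. on }[\tau,\tau'] \tag{3.1}$$
for all trajectories supported in $[\tau,\tau']$.

*Proof.* After transforming $w$ by a fundamental matrix, we may assume that $N=0$ in (1.2). Let $e=\hat z-z$ be the error for $w(0)=0$.

**Step 1.** We claim that there is $\tau_0$ such that $e=0$ for all trajectories vanishing before $\tau_0$. Otherwise we can choose inductively times $\tau_k\uparrow\infty$ and trajectories $s_k$, vanishing before $\tau_k$, whose errors $e_k$ are not almost everywhere zero on $[\tau_k,\tau_{k+1})$. Scale $s_k$ so that $|e_1+\dots+e_k|\ge1$ on a subset of this interval of positive measure. The locally finite sum $\sum s_k$ is then a trajectory whose error does not converge to zero.

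**Step 2.** The vectors $\int Hv$, taken over trajectories with compact support in $[\tau_0,\infty)$, form a finite-dimensional space $\mathcal J$. Choose $\tau\ge\tau_0$ so that trajectories supported in $[\tau_0,\tau]$ already span it. Applying Step 1 to them gives $R(t)\mathcal J=0$ for almost all $t>\tau$. Hence a trajectory supported in $[\tau,\tau']$ satisfies
$$z(t)-M(t)v(t)=R(t)\int_\tau^tHv=-R(t)\int_t^{\tau'}Hv .$$
This proves (3.1). ∎

**Theorem 3.3.** Let $\sigma$ be admissible for an arbitrary system (1.1). From some time on, $\sigma$ reads only partially causal stations and switches only along edges of $\mathcal G$. The set $J$ of stations read at arbitrarily late times is partially detectable.

*Proof.* If $v=0$ on $[t_1,\infty)$, we may choose $w(0)$ so that $w(t_1)=0$. Thus
$$v=0\text{ eventually}\quad\Longrightarrow\quad z\to0, \tag{3.2}$$
which proves the last assertion.

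Fix a time later than the time $\tau$ of Lemma 3.2, and shift it to $0$. For small $h_0$ we have $\sigma=i$ on $[-h_0,0)$ and $\sigma=j$ on $[0,h_0)$, where $i=j$ is allowed. We must show $i\to j$ and $j\to i$.

A trajectory vanishing before $-h_0$ can be steered to zero on $[h_0,h_0+1]$. By (3.1), all such trajectories satisfy, with a common $\gamma$,
$$|z(t)|\le\gamma\Big(|v(t)|+\int_{-h_0}^t|v|\Big)\quad\text{a.e. on }(0,h_0). \tag{3.3}$$
The mirror image of (3.3) holds for the same reason. Time reversal replaces $E$ by $-E$, preserves all the subspaces involved, and exchanges $i$ and $j$. It therefore suffices to deduce $i\to j$ from (3.3).

**Step 1.** For $\xi_0\in\mathcal P_i$ there are $x_1,\dots,x_n\in\mathcal N_i$ with $Ex_1=0$, $Ex_{a+1}=Ax_a$ and $Ax_n=\xi_0$. Let $\varphi\ge0$ be smooth, with integral one and support in $(-\delta,0)$. Then
$$\Big(\sum_{a=1}^nx_a\varphi^{(n-a)},\,0\Big)+L\eta,\qquad \dot\eta=F\eta+\xi_0\varphi,\quad\eta(-\delta)=0,$$
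is a trajectory. Only the bounded term $L\eta$ contributes to $v$. Hence $\xi(\delta)=\xi_0+O(\delta)$ and $\int_{-\delta}^\delta|v|=O(\delta)$. The same construction on $(0,\delta)$ applies to $\mathcal P_j$. By addition, these estimates can be achieved for every $\xi_0\in\mathcal P_i+\mathcal P_j$.

**Step 2.** Let $s$ be a continuous solution on $[0,\infty)$ with $\pi s(0)=\xi_0\in\mathcal P_i+\mathcal P_j$. Continue the trajectory of Step 1 after time $\delta$ by
$$s(t-\delta)+L\mathrm e^{F(t-\delta)}(\xi(\delta)-\xi_0).$$
By continuity, (3.3) holds at every $t\in(\delta,h_0)$. Letting $\delta\to0$, we obtain for $0<h<h_0$ and $\bar s=s(h)$
$$|\kappa\bar s|\le\gamma\Big(|v_j\bar s|+\int_0^h|v_js(t)|\,dt\Big). \tag{3.4}$$
In fact, (3.4) holds for every $\bar s\in\mathcal S$ with $\pi\bar s=\pi s(h)$. To see this, add to the function $d$ of Lemma 2.1 a bounded continuous spike with value $\bar s-s(h)$ at $h$, and let its support shrink.

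**Step 3.** Let $\bar x\in\mathcal N_j$ with $E\bar x=\sum_{k=0}^n\zeta_k$, where $\zeta_k\in\Phi_j^k(\mathcal P_i+\mathcal P_j)$. For $k\ge1$ choose $x_{k,1},\dots,x_{k,k}\in\mathcal N_j$ such that
$$Ex_{k,1}\in\mathcal P_i+\mathcal P_j,\qquad Ex_{k,a+1}=Ax_{k,a},\qquad Ax_{k,k}=\zeta_k.$$
For small $h>0$ define
$$\tilde x(t)=\sum_{k=1}^n\sum_{a=1}^k\frac{k!}{h^k}\frac{t^{a-1}}{(a-1)!}\,x_{k,a},\qquad \dot\eta=F\eta+\sum_{k=1}^n\frac{kt^{k-1}}{h^k}\zeta_k,\quad\eta(0)=\zeta_0 .$$
Then $s=(\tilde x,0)+L\eta$ is a solution of the kind considered in Step 2. On $[0,h]$ we have $v_js=v_jL\eta=O(1)$, and $\eta(h)=E\bar x+O(h)$. Apply (3.4) with
$$\bar s=(\tilde x(h)+\bar x,\,0)+L(\eta(h)-E\bar x).$$
This gives $K\tilde x(h)+K\bar x=O(h)$. Since $\tilde x(h)$ is a combination of strictly negative powers of $h$, it follows that $K\bar x=0$. ∎

## 4. Functional ODE estimators

Our construction uses modulating functions, a classical tool in observer design (see, e.g., [12]). An absolutely continuous family $T(t)$ of linear maps on $\mathcal X$ is called *modulating* if
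$$\dot T\pi+Tf=H(t)v_{\sigma(t)}\quad\text{on }\mathcal S$$
for a bounded measurable $H$. Then $\frac{d}{dt}(T\xi)=Hv$ along every trajectory. We use two facts.

**(M1)** On an interval where $\sigma=j$, let $\dot\vartheta=-\vartheta N_j+gO_j$ with $g$ bounded and measurable. By (2.1), $T=\vartheta\Pi_j$ is modulating. By the duality of observability and controllability, $\vartheta$ can be steered in any positive time between any two matrices that vanish on $\mathcal U_j^n$.

**(M2)** Let $\sigma$ be $\omega$-periodic, and let $T$ be modulating on an interval of length $\omega$ and zero at its ends. Let $T^\sharp$ and $H^\sharp$ be the periodic extensions of $\mathrm e^{-t}T(t)$ and $\mathrm e^{-t}H(t)$. Then every solution of $\dot w=-w+H^\sharp v$ satisfies $w-T^\sharp\xi=O(\mathrm e^{-t})$.

**Lemma 4.1.** Let a periodic schedule read only partially causal stations and switch only along edges of $\mathcal G$. Assume that for each of its stations, $v_j\equiv0$ on $\mathbb R$ implies $x=0$. Then there is a functional ODE estimator with $N=-I$ and bounded periodic $H,R,M$.

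*Proof.* By Lemma 2.2(b), $\mathcal U_j^n=\{0\}$ for the stations in question. If the schedule is constant, we introduce two formal switches per period, with $i=j$.

**Step 1.** Consider a switch from $i$ to $j$ at time $0$. Choose $T_0$ with kernel $\mathcal P_i+\mathcal P_j$, write $T_0=\vartheta_0\Pi_j$, and put $\mathcal Y=\ker\vartheta_0$. Since $i\to j$, there are $R_0,M_0$ with
$$\kappa=R_0\Pi_j\pi+M_0v_j\quad\text{on }\mathcal S,\qquad R_0\Pi_j\mathcal P_{ij}=0 .$$
For $t\ge0$ define
$$\vartheta(t)=\begin{bmatrix}\vartheta_0\\ \Big(\int_0^t\rho^{\mathrm ia}\,O_j\mathrm e^{N_j\rho}\,d\rho\Big)_{a=1,\dots,n}\end{bmatrix}\mathrm e^{-N_jt},$$
where $\rho^{\mathrm ia}=\mathrm e^{\mathrm ia\log\rho}$ and complex rows are split into real and imaginary parts. As $|\rho^{\mathrm ia}|=1$, (M1) applies. We claim that, for some $\delta>0$,
$$|R_0\zeta|\le\gamma|\vartheta(t)\zeta|\qquad\text{for all }\zeta\text{ and }0<t\le\delta. \tag{4.1}$$

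**Step 2.** To prove (4.1), choose complements $\mathcal Y\cap\mathcal U_j^k=\mathcal Y_k\oplus(\mathcal Y\cap\mathcal U_j^{k+1})$. Then $\mathcal Y=\bigoplus_{k<n}\mathcal Y_k$. On $\mathcal Y_k$, the map $O_jN_j^a$ vanishes for $a<k$ and is injective for $a=k$. By Lemma 2.2(a), $R_0N_j^a$ vanishes there for $a\le k$.

Write $\zeta=\mathrm e^{N_jt}\varepsilon$. Suppose first that $\varepsilon=\sum\varepsilon_k\in\mathcal Y$, and put $\|\varepsilon\|_t=\sum t^k|\varepsilon_k|$. Then $|R_0\zeta|\le\gamma t\|\varepsilon\|_t$. The $a$th integral block of $\vartheta(t)\zeta$ equals
$$t^{1+\mathrm ia}\Big(\sum_{k=0}^{n-1}\frac{1}{k+1+\mathrm ia}\,\frac{t^kO_jN_j^k\varepsilon_k}{k!}+O(t\|\varepsilon\|_t)\Big).$$
The Cauchy matrix $[1/(k+1+\mathrm ia)]$ is invertible. Hence $t\|\varepsilon\|_t\le\gamma|\vartheta(t)\zeta|$ for small $t$, and (4.1) holds in this case. A general $\varepsilon$ differs from an element of $\mathcal Y$ by a vector of norm at most $\gamma|\vartheta_0\varepsilon|\le\gamma|\vartheta(t)\zeta|$. This proves (4.1).

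**Step 3.** By (4.1), $R(t)=R_0\vartheta(t)^+$ is bounded and $R(t)\vartheta(t)=R_0$. With $T=\vartheta\Pi_j$ we therefore have, on $(0,\delta]$,
$$z=R(t)T(t)\xi+M(t)v,\qquad R,M\text{ bounded and measurable}. \tag{4.2}$$
Time reversal and $j\to i$ give a modulating matrix with the same property on $[-\delta,0)$. After padding with zero rows, both have the value $\begin{bmatrix}T_0\\0\end{bmatrix}$ at time $0$, so they join continuously. Take $\delta$ smaller than half of every dwell time, and use (M1) to steer the joined matrix to zero at the two neighbouring switches.

Between consecutive switches $t'<t''$ we use a further matrix $\vartheta$. It is steered from $0$ to $I$ on $[t',t'+\delta]$, evolves with $g=0$ until $t''-\delta$, and returns to $0$ at $t''$. It is invertible on $[t'+\delta,t''-\delta]$, so (4.2) holds there as well.

Finally, apply (M2) to the finitely many modulating matrices of one period. Replacing $T\xi$ in (4.2) by the appropriately rescaled filter state gives the estimator. ∎

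**Theorem 4.2.** Let $\lambda E-A$ be column regular. The following statements are equivalent.

(i) System (1.1) has an admissible schedule.

(ii) Some connected component of $\mathcal G$ is partially detectable.

Moreover, a periodic schedule is admissible if and only if it reads only partially causal stations, switches only along edges of $\mathcal G$, and its set $J$ of stations is partially detectable. In that case the estimator can be chosen with bounded periodic coefficients.

*Proof.* Both necessity statements follow from Theorem 3.3, because a superset of a partially detectable set is partially detectable. A connected component has a closed walk through all its vertices. It thus remains to construct an estimator for a periodic schedule with the three stated properties.

**Step 1.** By the quasi-Kronecker form [3], a column regular pencil is equivalent to
$$\operatorname{diag}\Big(\lambda I-J_f,\ \ \lambda J_\infty-I,\ \ \lambda\begin{bmatrix}I\\0\end{bmatrix}-A_\eta\Big),\qquad J_\infty\text{ nilpotent}.$$
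Let $x_s$ collect the variables of the first and third blocks. Then $x_s=\Theta Ex$ and $\Theta A=N_0\Theta E$ for suitable $\Theta,N_0$, so that $\dot x_s=N_0x_s+\Theta Bu$. A trajectory with $u=0$ is determined by $x_s(0)$. Also, each $\Phi_j$ maps subspaces of $\mathcal X\cap\ker\Theta$ into $\mathcal X\cap\ker\Theta$. In particular, $\mathcal P_j$ and $\mathcal P_{ij}$ lie in $\ker\Theta$.

Let $\mathcal O_j$ be the $N_0$-invariant space of values $x_s(0)$ of trajectories with $v_j\equiv0$, and put $\mathcal O=\bigcap_{j\in J}\mathcal O_j$. By uniqueness, each element of $\mathcal O$ belongs to a single trajectory with $v_j\equiv0$ for all $j\in J$.

**Step 2.** We estimate $x_s$ modulo $\mathcal O$. For $j\in J$ choose a square matrix $Y_j$ with kernel $\mathcal O_j$, and a compact interval $I_j$ in the interior of a reading of station $j$. On $I_j$ the family $Y_j\mathrm e^{-N_0t}\Theta$ is modulating. It has the form $\vartheta\Pi_j$, and $\vartheta$ vanishes on $\mathcal U_j^n$ by Lemma 2.2(b). By (M1), it can be brought to zero on both sides within the same reading.

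By (M2) we obtain a signal $\psi=Y(t)x_s+O(\mathrm e^{-t})$. Here $Y$ is periodic and, within one period, has kernel $\mathcal O_j$ on $I_j$ and is zero elsewhere. The pair $(Y,N_0)$ is observable over one period on the quotient by $\mathcal O$. Lift the gain given by Lemma 2.3 from this quotient and set
$$\dot{\hat x}_s=N_0\hat x_s+\Theta Bu+\Gamma(t)(\psi-Y(t)\hat x_s).$$
Modulo $\mathcal O$, the error $\hat x_s-x_s$ decays exponentially. Its component in $\mathcal O$ solves an equation with matrix $N_0|_{\mathcal O}$ and exponentially decaying forcing. That equation has a solution tending to zero: integrate forward on the stable spectral subspace and from $+\infty$ on the complementary one. Consequently,
$$\hat x_s=\Theta E(x+x^h)+o(1)$$
for a trajectory $(x^h,0)$ with $v_j\equiv0$ for all $j\in J$.

**Step 3.** Append $x_s$ to the output of every station. This does not change $\mathcal G$, because all subspaces in Definition 3.1 to which $E^{-1}$ is applied lie in $\ker\Theta$. By Step 1, the enlarged stations satisfy the hypothesis of Lemma 4.1.

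Feed the resulting estimator with $(v,\hat x_s)$. Up to $o(1)$, this is the exact signal of the trajectory $(x+x^h,u)$. Since $N=-I$ and the coefficients are bounded, $\hat z-z-Kx^h\to0$. Partial detectability of $J$ gives $Kx^h\to0$. ∎

For $E=I$, all the spaces $\mathcal P_{ij}$ vanish and $\mathcal G$ is complete. Theorem 4.2 then says that reading the stations cyclically is admissible whenever they are jointly partially detectable.

**Theorem 4.3.** Let $K=I_n$, and let the pencil be arbitrary. If an admissible schedule exists, then a periodic one exists, with a periodic estimator.

*Proof.* By Theorem 3.3, only partially causal stations are read after some time $\tau$. For these stations, (2.2) gives $\ker E\cap\mathcal N_j=\{0\}$ and $\mathcal P_j=\{0\}$. Taking $\Pi_j=I$, we get
$$\dot\xi=N_\sigma\xi+H_\sigma v,\qquad O_\sigma\xi=G_\sigma v,\qquad x=R_\sigma\xi+M_\sigma v$$
for suitable $R_j,M_j$.

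Consider a solution of $\dot\xi=N_\sigma\xi$, $O_\sigma\xi=0$ on $[\tau,\infty)$. It has the form $\xi=Ex$ with a unique $x\in\mathcal N_\sigma$, and $Ax=N_\sigma\xi$. It therefore comes from a trajectory with $v=0$ after $\tau$, and it tends to zero by (3.2).

The space of initial values $\xi(\tau)$ for which $O_\sigma\xi=0$ on $[\tau,\tau+\omega)$ decreases with $\omega$, so it is eventually constant. For large $\omega$, the periodic repetition of $\sigma|_{[\tau,\tau+\omega)}$ thus satisfies the hypothesis of Lemma 2.3. An estimator for this repeated schedule is
$$\dot w=N_\sigma w+H_\sigma v+\Gamma(G_\sigma v-O_\sigma w),\qquad\hat z=R_\sigma w+M_\sigma v.\qquad∎$$

## 5. Functionals of general rectangular systems

Without the hypotheses of Theorems 4.2 and 4.3, the dwell times can be forced to carry out a computation. Undecidability is familiar for matrix products and discrete-time hybrid systems [4]. We borrow the encoding of Diophantine equations by matrices (cf. [1]) and the use of recurrence to obtain $\Sigma^1_1$-hardness [6]. The work lies in making a time-invariant plant with two stations reject all unintended dwell times.

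Call a trajectory *hidden* if $v=0$ almost everywhere on $[0,\infty)$.

**Definition 5.1.** A *guarded automaton* is a finite directed multigraph with edges $e=1,\dots,\mu$, some of them marked. Each edge carries three rational matrices: a *guard* $Z_e$ of full row rank with $\ell$ columns, an invertible $\ell\times\ell$ matrix $G_e$, and a row $\beta_e$ of length $\ell$.

A *run* is an infinite path $e_1,e_2,\dots$ that passes marked edges infinitely often and admits subspaces $\mathcal D_k\subseteq\mathbb R^{1\times\ell}$ with
$$\beta_{e_k}\in\mathcal D_k\subseteq\operatorname{row}Z_{e_{k+1}},\qquad\mathcal D_kG_{e_{k+1}}=\mathcal D_{k+1}\qquad(k\ge1). \tag{5.1}$$

Put $t_e=2e-1$. A schedule *spells* the path if, from some time on, it reads stations $2,1,2,1,\dots$ for the durations
$$t_{e_1},\quad e_1+e_2,\quad t_{e_2},\quad e_2+e_3,\quad\dots$$

**Proposition 5.2.** From a guarded automaton one can compute a system (1.1) with rational matrices, no input, two stations and scalar $z$, such that the following hold.

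(a) The functional $z$ is a constant linear combination of the entries of $y_1$ and $y_2$.

(b) A schedule that spells a run is admissible, with an estimator whose coefficients depend only on the station being read.

(c) Every other schedule has a hidden trajectory with $z\not\to0$.

*Proof.* Scaling the $G_e$ does not affect (5.1), so assume $\|G_e^{-1}\|\le1/2$. Put $m_e=1/2$ for marked edges and $m_e=1$ otherwise.

**Step 1: The system.** All polynomials below are in one variable and have degree less than $4\mu+2$. Their evaluations at any $4\mu+2$ distinct points are linearly independent. We use two subsystems.

- The state $x_1$ consists of scalars $\alpha_1,\alpha_2$ and, for each node $\nu$, a scalar polynomial $p_\nu$ and an $\mathbb R^\ell$-valued polynomial $P_\nu$.
- The state $x_2$ consists of a scalar $\alpha_3$, a scalar polynomial $g$ and, for each edge, a polynomial $g_e$ with as many components as $Z_e$ has rows.

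Let $A_1,A_2$ act on the polynomials as minus the derivative, and on the scalars by $\dot\alpha_1=0$, $\dot\alpha_2=-\alpha_2$, $\dot\alpha_3=0$. In time $h$, the free motion shifts the graph of each polynomial to the right by $h$.

The subsystems are coupled through a vector $c=\Lambda_1x_1=\Lambda_2x_2$. Its components are as follows, where $e$ leads from $\nu$ to $\nu'$.

| Component | In $\Lambda_1x_1$ | In $\Lambda_2x_2$ |
|---|---|---|
| $\theta_1$ | $\alpha_1$ | $g(0)$ |
| $\theta_2$ | $\alpha_2$ | $\alpha_3$ |
| $c_e^-$ | $m_e\,p_\nu(e)$ | $g(-t_e)$ |
| $r_e^-$ | $Z_eP_\nu(e)$ | $g_e(0)$ |
| $c_e^+$ | $m_e^{-1}p_{\nu'}(-e)+\beta_eP_{\nu'}(-e)$ | $g(t_e)$ |
| $r_e^+$ | $Z_eG_eP_{\nu'}(-e)$ | $g_e(t_e)$ |

By interpolation, both $\Lambda_j$ are surjective. The descriptor system has semistate $(x_1,x_2,d_1,d_2,z)$ and reads
$$\dot x_j=A_jx_j+d_j,\qquad0=\Lambda_1x_1-\Lambda_2x_2,\qquad y_j=(d_j,\ z-\theta_j)\qquad(j=1,2). \tag{5.2}$$
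Comparing the equations for $\alpha_2$ and $\alpha_3$ shows that $\theta_2$ is the difference of an entry of $d_1$ and an entry of $d_2$. This proves (a).

Along a hidden trajectory, the subsystem $j$ that is being read moves freely and $z=\theta_j$. The idle subsystem $i$ is restricted only by the coupling. Any pair $(x_1,x_2)$ that satisfies the coupling at some time extends forward and backward to a hidden trajectory, for instance by $\dot x_i=\Lambda_i^+\Lambda_j\dot x_j$.

**Step 2: Proof of (b).** Let the estimator have the state space $\{\Lambda_1\hat x_1=\Lambda_2\hat x_2\}$. While $j$ is read and $i$ is idle, set
$$\dot{\hat x}_j=A_j\hat x_j+d_j,\qquad\dot{\hat x}_i=\Lambda_i^+\Lambda_j(A_j\hat x_j+d_j),\qquad\hat z=\hat\theta_j+(z-\theta_j).$$
The state error defines a hidden trajectory whose functional is $\hat z-z$. It therefore suffices to show that $z\to0$ along hidden trajectories.

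Let $\sigma$ spell the path $(e_k)$, and let $\nu$ be the head of $e_k$. Denote by $\chi_k,\varphi_k,\Psi_k$ the values of $\theta_1$, $p_\nu(-e_k)$, $P_\nu(-e_k)$ at the end of the $k$th reading of station 2. Put $e=e_{k+1}$. The next reading of station 1 keeps $\theta_1$ constant and moves the polynomial values from $-e_k$ to $e$. The following reading of station 2 moves $c_e^-$ to $\theta_1$, $\theta_1$ to $c_e^+$, and $r_e^-$ to $r_e^+$. Hence
$$\chi_{k+1}=m_e\varphi_k,\qquad\varphi_{k+1}=m_e(\chi_k-\beta_e\Psi_{k+1}),\qquad Z_eG_e\Psi_{k+1}=Z_e\Psi_k. \tag{5.3}$$

By (5.1) and the last identity, the norm of $\Psi_k$ as a functional on $\mathcal D_k$ is at least halved in each step. So $\beta_{e_k}\Psi_k=O(2^{-k})$, and $\rho_k=\max(|\chi_k|,|\varphi_k|)$ satisfies
$$\rho_{k+1}\le m_{e_{k+1}}\rho_k+O(2^{-k}).$$
Since infinitely many of the edges are marked, $\rho_k\to0$. Finally, $\theta_2$ is constant while station 2 is read and decays at unit rate otherwise. Thus $z\to0$.

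**Step 3: Transport of functionals.** To prove (c), assume that $z\to0$ along all hidden trajectories. We show that $\sigma$ spells a run. There are infinitely many switches, because $\theta_j$ can remain a nonzero constant while station $j$ is read.

The summation argument in Step 1 of Lemma 3.2, applied to hidden trajectories, gives a time $\tau$ with the following property: $z=0$ for every member of the space $\mathcal H$ of hidden trajectories that vanish before $\tau$. For a switching time $t>\tau$, let $\mathcal T(t)$ be the space of rows $\lambda$ such that $\lambda c(t)=0$ on $\mathcal H$. Each switch borders a reading of station 1, and $c$ is continuous. Thus $\theta_1\in\mathcal T(t)$.

Let station $j$ be read between consecutive switches $t$ and $t+h$, and let $\lambda\in\mathcal T(t+h)$. Subsystem $j$ is idle just before $t$, so every element of $\ker\Lambda_j$ occurs as $x_j(t)$ in $\mathcal H$. Hence $\lambda\Lambda_j\exp(A_jh)$ vanishes on $\ker\Lambda_j$, and it belongs to $\mathcal T(t)\Lambda_j$. The dimensions of the spaces $\mathcal T(t)$ are therefore non-increasing. At all sufficiently late switches,
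$$\mathcal T(t+h)\Lambda_j=\mathcal T(t)\Lambda_j\exp(-A_jh). \tag{5.4}$$

The factor $\exp(-A_jh)$ adds $h$ to every evaluation point. Each polynomial has at most $2\mu+1$ evaluation points in the table. By the independence of evaluations, every point occurring in a functional of $\mathcal T(t)\Lambda_j$ must move to a point listed for the same polynomial.

**Step 4: The dwell times spell a path.** Consider a late reading of station 2, of duration $h$. Since $\theta_1=g(0)$ moves to $g(h)$, we have $h=t_e$ for some edge $e$, and $c_e^+\in\mathcal T$ at its end. Moving $\theta_1$ backward gives $c_e^-\in\mathcal T$ at its start.

Let the next reading of station 1 have duration $h'$, and let $\nu$ be the head of $e$. The functional $c_e^+$ moves to
$$m_e^{-1}p_\nu(h'-e)+\beta_eP_\nu(h'-e). \tag{5.5}$$
Either $h'-e=e'$ for an edge $e'$ leaving $\nu$, or $h'-e=-e'$ for an edge $e'$ entering $\nu$. In the first case, (5.5) is a combination of $c_{e'}^-$ and $r_{e'}^-$ in which $c_{e'}^-$ has a nonzero coefficient. In the second case the same holds with superscripts $+$.

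The next reading of station 2 has some duration $t_{e''}$. It produces an evaluation of $g$ at $t_{e''}-t_{e'}$ in the first case and at $t_{e''}+t_{e'}$ in the second. These numbers are even, and the only even point listed for $g$ is $0$. So the first case holds, $e''=e'$, and $h'=e+e'$. Thus $\sigma$ spells a path $(e_k)$.

**Step 5: A tail of the path is a run.** Let $\nu$ be the head of $e_k$. Define $\mathcal D_k$ as the space of rows $\lambda$ such that $\lambda P_\nu(-e_k)$ belongs to $\mathcal T\Lambda_1$ at the end of the $k$th reading of station 2. By (5.4), this means that $\lambda P_\nu(e_{k+1})$ belongs to $\mathcal T\Lambda_1$ at the start of the next one. The table therefore gives $\mathcal D_k\subseteq\operatorname{row}Z_{e_{k+1}}$.

Subtracting a multiple of $c^-_{e_{k+1}}\in\mathcal T$ from (5.5) gives $\beta_{e_k}\in\mathcal D_k$. Since $r^-_{e_{k+1}}$ moves to $r^+_{e_{k+1}}$, we also have $\mathcal D_kG_{e_{k+1}}\subseteq\mathcal D_{k+1}$. By dimension, equality holds for large $k$. Hence a tail satisfies (5.1).

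Suppose that some such tail has no marked edge. At its beginning choose $\alpha_1=1$, all $p_\nu\equiv1$, all $P_\nu=0$, and $x_2=\Lambda_2^+\Lambda_1x_1$. Extend this to a hidden trajectory. By (5.3), $\Psi_k$ vanishes on $\mathcal D_k$ and $\chi_k=\varphi_k=1$ throughout the tail. This contradicts $z\to0$ and completes the proof. ∎

We need the following facts from computability theory. Let $\succ_i$, $i\in\mathbb N$, be a standard enumeration of the recursively enumerable binary relations on $\mathbb N$. A *chain* is an infinite sequence $a_1\succ_ia_2\succ_i\cdots$, with repetitions allowed.

- By the Davis–Putnam–Robinson–Matiyasevich theorem [10], there is an integer polynomial $Q$ such that, for $i\in\mathbb N$ and $a,b\in\mathbb Z$, we have $a\succ_ib$ if and only if $Q(i,a,b,\bar c)=0$ for some integer vector $\bar c$.
- By results of Kleene [13], the set of $i$ for which $\succ_i$ has a chain is $\Sigma^1_1$-complete, and hence lies outside the arithmetical hierarchy. There is also a computable tree that has infinite paths but no computable one.

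**Theorem 5.3.** There are fixed dimensions for which the following hold among systems (1.1) with rational matrices, two stations and scalar $z$. They hold even if $z$ is required to be a constant linear combination of the entries of $y_1$ and $y_2$.

(i) The existence of an admissible schedule is $\Sigma_1^1$-hard.

(ii) The existence of a periodic admissible schedule is undecidable.

(iii) There is a system that has admissible schedules, but for each of them the dwell times eventually form a non-computable sequence of integers. In particular, none of them is eventually periodic.

*Proof.* **Step 1.** Fix $i$ and put $Q_i=Q(i,\cdot)$. This polynomial is nonzero, since no negative $a$ is related to anything. Let $V$ be the dual of the space of polynomials in $(a,b,\bar c)$ of degree at most $\deg Q$. Write $[\mathbf n]\in V$ for evaluation at the integer point $\mathbf n$. Integer translations induce invertible integer matrices on $V$. The conditions $b=0$ and $Q_i=0$ are linear conditions on $[\mathbf n]$, and so define hyperplanes of $V$.

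We define an automaton on $\mathbb R^{1\times\ell}=V\oplus V$ with two nodes, I and II. Superscripts refer to the two summands.

- Node I has two *transfer* loops. One translates $(b^1,a^2)$ by $(-1,1)$, and the other is its inverse.
- An edge from I to II has the guard $b^1=0$ and acts as the identity.
- Node II has loops translating any one coordinate of $a^1,\bar c^{\,1},b^2,\bar c^{\,2}$ by $\pm1$.
- The only marked edge leads from II to I. It has the guard $Q_i=0$ on the second summand, exchanges the summands, and has $\beta=(0,[0])$.

All other guards are identity matrices, and all other $\beta_e$ vanish. The sizes of these data do not depend on $i$.

**Step 2.** Consider a run. Let $a_k$ be the net number of transfers between its $k$th and $(k+1)$st marked edges. After the $k$th marked edge, the current space $\mathcal D$ contains $(0,[0])$. Just before the next one, this vector has become $(0,[a_k,b_k,\bar c_k])$ for some integers $b_k,\bar c_k$. The guard gives $a_k\succ_ib_k$.

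After the exchange and the next transfers, the vector is $([a_k,b_k-a_{k+1},\bar c_k],0)$. The guard from I to II gives $b_k=a_{k+1}$. Thus $(a_k)$ is a chain, and it is computable from the run.

Conversely, let $(a_k)$ be a chain with witnesses $\bar c_k$. We use spaces spanned by $([\mathbf n^1],0)$ and $(0,[\mathbf n^2])$. Start at I with $\mathbf n^1=(a_1,a_2,\bar c_1)$ and $\mathbf n^2=0$. Transfer $a_2$ units and pass to II. Move $\mathbf n^1$ to $0$ and $\mathbf n^2$ to $(a_2,a_3,\bar c_2)$, take the marked edge, and repeat. This is a run. A constant chain with a constant witness gives a periodic run.

**Step 3.** By Proposition 5.2, the associated system has an admissible schedule exactly when $\succ_i$ has a chain. This proves (i).

For (ii), take the relation that is $\{(0,0)\}$ if a given Turing machine halts and is empty otherwise. In the first case there is a periodic admissible schedule, and in the second there is no admissible schedule.

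For (iii), take the parent-to-child relation of a computable tree with infinite paths but no computable one. Every admissible schedule spells a run, so its dwell times are eventually integers. From them one computes the run, then a chain, and then an infinite path of the tree. ∎

**Remark 5.4.** The obstruction in Proposition 5.2(c) is a trajectory that produces the same data as the zero trajectory. Theorem 5.3 therefore remains true if nonlinear, infinite-dimensional or impulsive estimators are allowed. In contrast, the proof of Theorem 3.3 uses the linearity of (1.2), the absence of resets, and convergence for trajectories of arbitrary growth.

## 6. Numerical illustration

**Example 6.1.** Consider the regular system
$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad0=x_1-u,\qquad\dot x_4=0,\qquad\dot x_5=0,$$
with
$$y_1=(x_3,x_4),\qquad y_2=(x_2,x_5),\qquad y_3=(x_2,x_3),\qquad z=x_2+x_4+x_5.$$

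**Step 1.** With unit vectors $\mathbf e_k$ and angle brackets for spans,
$$\mathcal N_1=\langle\mathbf e_2,\mathbf e_5\rangle,\quad\mathcal N_2=\langle\mathbf e_3,\mathbf e_4\rangle,\quad\mathcal N_3=\langle\mathbf e_4,\mathbf e_5\rangle,\quad\mathcal P_1=\mathcal P_3=\{0\},\quad\mathcal P_2=\langle\mathbf e_2\rangle .$$
All three stations are partially causal. A set of stations is partially detectable exactly when it contains both 1 and 2.

**Step 2.** We find
$$\mathcal P_{13}=\mathcal P_{31}=\{0\},\qquad\mathcal P_{12}=\mathcal P_{23}=\mathcal P_{32}=\langle\mathbf e_2\rangle,\qquad\mathcal P_{21}=\langle\mathbf e_1,\mathbf e_2\rangle .$$
Every arrow holds except $2\to1$, so $\mathcal G$ is the path $1-3-2$.

Stations 1 and 2 alone have no admissible schedule, although together they measure $z$ directly. Station 3 measures no new quantity, yet it makes scheduling possible. The cyclic order $1,2,3$ is not admissible, even though the arrows $1\to2\to3\to1$ all hold. The order $1,3,2,3$ is admissible.

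**Step 3.** Take the order $1,3,2,3$ with unit dwell times. Let $\chi$ be continuous and $4$-periodic, equal to $1$ on $[0,1]$, equal to $0$ on $[2,3]$, and affine in between. An estimator is
$$\begin{aligned}
\dot w_1&=\dot\chi x_2+\chi x_3-\mathbf 1_{\sigma\ne1}(w_1-\chi x_2),\\
\dot w_2&=\mathbf 1_{\sigma=1}(x_4-w_2),\qquad\dot w_3=\mathbf 1_{\sigma=2}(x_5-w_3),\\
\hat z&=\mathbf 1_{\sigma=1}w_1+\mathbf 1_{\sigma\ne1}x_2+w_2+w_3 .
\end{aligned}$$
At each time it uses only the station being read. Over one period, the errors $w_1-\chi x_2$, $w_2-x_4$ and $w_3-x_5$ are multiplied by $\mathrm e^{-3}$, $\mathrm e^{-1}$ and $\mathrm e^{-1}$. One reading of station 3 loads $x_2$ into $w_1$, and the other unloads it.

## 7. Conclusion

We have studied functional estimation by linear ODEs when sensor stations must take turns. For column regular pencils, partial detectability and a two-sided extension of partial causality decide whether a schedule exists, and they describe all periodic admissible schedules. For full-state estimation, periodic schedules suffice for every pencil. For functionals of general rectangular systems, neither periodic schedules nor any algorithmic criterion suffice. We have not determined the smallest dimensions in which this happens, nor the form that the hand-over graph takes for estimators with resets.
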